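\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\lra}{\leftrightarrow}

\begin{document}

\title{A Short Proof for Conditional Path Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pe\~{n}a showed that, in a class of path diagrams, a partial covariance equals the ordinary covariance times a product of partial variance ratios. We give a short proof of this result. Its core is that if three nodes communicate only through a fourth, and at most one of them can reach it by an arrowhead, then conditioning on the fourth separates all three. The proof treats the rooted and unrooted versions of the result together.
\end{abstract}

\maketitle

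\section{Introduction}

A path diagram depicts a linear structural equation model, with a directed edge for each coefficient and a bidirected edge for each pair of correlated errors. Path analysis reads the covariance of two variables off the diagram, as a sum over the collider-free paths between them \citep{Wright1921}. Partial covariances are harder to read off, because conditioning can correlate errors that were independent. Nevertheless, \citet{Pena2020} found graphical conditions under which $\sigma_{XY \cdot Z}$ is just $\sigma_{XY}$ multiplied by one partial variance ratio for each node of a subpath common to all the open paths from $X$ to $Y$.

In this work, we give a simpler proof of that factorization. The original proof has ten lemmas. Six of them are separate case analyses, chosen according to whether a node of the subpath is its root, on which side of that node a conditioning node is attached, and whether the conditioning node is a source or a sink. Each of the six splits again according to whether the node of the subpath is an endpoint. We work instead with routes that can be joined at any conditioning node, so sources and sinks need no separate treatment. One count of arrowheads then produces every variance ratio, and one further argument shows that the other conditioning nodes have no effect. The only result that we use without proof is the standard separation criterion, on which the original proof also relies.

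Several ingredients come from earlier work. The statement, the conditioning operation, the plan of enlarging the conditioning set along the subpath, and the idea of splicing routes to contradict the assumptions are due to \citet{Pena2020}. Our Equations \ref{eq:same} and \ref{eq:ratio} are block versions of Lemmas 5--7 in that work, and we prove them afresh. The case of singly-connected diagrams is treated in \citet{Pena2023}. Moving between routes and paths by deleting loops and inserting detours is a standard technique; see \citet{Zhao2024} for a systematic account of walks in mixed graphs. Related results of a different kind are the inequalities between squared partial correlations of \citet{Chaudhuri2014}, and the factorization of path weights in undirected graphs of \citet{Roverato2019}. We know of no earlier proof of the factorization studied here other than Pe\~{n}a's.

Section \ref{sec:cpa} states the factorization and gives two examples. Section \ref{sec:simpson} explains what it says about Simpson's paradox, and Section \ref{sec:discussion} records an extension. The complete proof is in the appendix.

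\section{Conditional Path Analysis}\label{sec:cpa}

We consider systems of linear structural equations that have a unique solution and Gaussian errors with a positive definite covariance matrix. An edge $A \ra B$ has a tail at $A$ and an arrowhead at $B$, and an edge $A \lra B$ has two arrowheads. A \emph{route} is a walk along edges, regardless of their directions. A \emph{path} is a route without repeated nodes. An inner occurrence of a node in a route is a \emph{collider} if both adjacent edges have an arrowhead there, and a \emph{non-collider} otherwise. For a set of nodes $T$, let $An(T)$ be the set of its ancestors, where each node counts as its own ancestor. Then,
\begin{itemize}
\item a path is \emph{$T$-open} if its colliders are in $An(T)$ and its non-colliders are not in $T$, and
\item a route is \emph{$T$-open} if its colliders are in $T$ and its non-colliders are not in $T$.
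\end{itemize}
We write $A \perp B \mid T$ if no $T$-open path joins $A$ and $B$. For this, it suffices that no $T$-open route joins them. Indeed, a $T$-open path becomes a $T$-open route if, at each collider, we go down a shortest directed path to $T$ and come back.

Let $r_T(A)$ be the residual of the linear regression of $A$ on $T$. The partial covariance is
\[
\sigma_{AB \cdot T} = cov(r_T(A), r_T(B)) = cov(r_T(A), B),
\]
and $\sigma^2_{A \cdot T} = \sigma_{AA \cdot T}$. In particular, $\sigma_{AB \cdot T}=0$ if $A$ or $B$ is in $T$. Juxtaposition in subscripts denotes union. The separation criterion \citep{Spirtes1998,Koster1999} states that, for distinct nodes $A, B \notin T$,
\begin{equation}\label{eq:markov}
A \perp B \mid T \quad \text{implies} \quad \sigma_{AB \cdot T}=0.
\end{equation}

\subsection{Main Contribution}\label{sec:main}

Our contribution is a new proof of the two theorems below, which are Theorems 1 and 2 of \citet{Pena2020}. They concern a diagram that has been \emph{conditioned} on a set of nodes $S$. This means that each edge $A \ra B$ with $A \in S$ has been replaced by an edge $A_B \ra B$ with the same coefficient, where $A_B$ is a new Gaussian variable independent of all the other errors. Let $S'$ be the set of new nodes, and let $Z = S \cup S'$. The interest of the operation is that $\sigma_{XY \cdot Z}$ in the new diagram equals $\sigma_{XY \cdot S}$ in the old one. As in the original theorems, all paths and (co)variances below refer to the new diagram.

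No edge has a tail at a node of $S$, and a node of $S'$ has only one edge. So, no node of $Z$ can be a non-collider in a path, and therefore
\begin{equation}\label{eq:open}
\text{a path is $Z$-open if and only if its colliders are in $An(Z)$.}
\end{equation}

Fix distinct nodes $X, Y \notin Z$, and let $\Pi$ be the set of $Z$-open paths from $X$ to $Y$. Each theorem specifies a subpath, read from $X$ to $Y$, with nodes $X_1, \ldots, X_N \notin Z$. In Theorem \ref{the:root} we call $X_1$ the \emph{root}. In Theorem \ref{the:nonroot} no $X_i$ is the root. Let $Z^1, Z_1, \ldots, Z^N, Z_N$ be disjoint and possibly empty subsets of $Z$. Put $Z_i^i = Z_i \cup Z^i$ and $Z_{1:a}^{1:b} = \bigcup_{i \leq a} Z_i \cup \bigcup_{i \leq b} Z^i$. The assumptions are as follows.
\begin{itemize}
\item[(A1)] The paths in $\Pi$ have no colliders.
\item[(A2)] If $X_i$ is not the root, then no $Z$-open route leaves $X_i$ by a tail and returns to it by an arrowhead without visiting it in between.
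\item[(A3)] For each $W \in Z_i^i$, there is a $Z$-open path $\varrho_W$ from $W$ to $X_i$ in which $X_i$ is the only node that lies on a path in $\Pi$. It has an arrowhead at $X_i$ if $W \in Z^i$, and a tail at $X_i$ if $W \in Z_i$.
\item[(A4)] The nodes of $Z \setminus Z_{1:N}^{1:N}$ can be listed as $W_1, W_2, \ldots$ so that, for each $j$, we have $X \perp W_j \mid T_j$ or $Y \perp W_j \mid T_j$, where $T_j = Z_{1:N}^{1:N} \cup \{W_1, \ldots, W_{j-1}\}$.
\end{itemize}

\begin{theorem}\label{the:root}
Let all the paths in $\Pi$ share a subpath
\[
X_m \la \cdots \la X_2 \la X_1 \ra X_{m+1} \ra \cdots \ra X_N
\]
or a subpath $X = X_1 \ra X_2 \ra \cdots \ra X_N$. Under (A1)--(A4),
\[
\sigma_{XY \cdot Z} = \sigma_{XY} \frac{\sigma^2_{X_1 \cdot Z_1^1}}{\sigma^2_{X_1}} \prod_{i=2}^{N} \frac{\sigma^2_{X_i \cdot Z_{1:i}^{1:i}}}{\sigma^2_{X_i \cdot Z_{1:i-1}^{1:i}}}.
\]
\end{theorem}

\begin{theorem}\label{the:nonroot}
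Let all the paths in $\Pi$ share a subpath
\[
X_m \la \cdots \la X_2 \la X_1 \lra X_{m+1} \ra \cdots \ra X_N,
\]
or a subpath $X_1 \lra X_2 \ra \cdots \ra X_N$, or a subpath $X_1 \ra \cdots \ra X_N$ that each of them enters by some edge with an arrowhead at $X_1$. Under (A1)--(A4),
\[
\sigma_{XY \cdot Z} = \sigma_{XY} \prod_{i=1}^{N} \frac{\sigma^2_{X_i \cdot Z_{1:i}^{1:i}}}{\sigma^2_{X_i \cdot Z_{1:i-1}^{1:i}}}.
\]
\end{theorem}

Our wording differs from the original in three places. First, the original asks $\varrho_W$ to be open given the nodes of $Z$ that precede $W$ in a certain order. This implies (A3) by Equation \ref{eq:open}. Second, the original does not say whether the routes forbidden in (A2) may revisit $X_i$. We forbid only those that do not, so the theorems hold under either reading. Third, the original states (A2) for $i>1$ in Theorem \ref{the:root}, and lets Theorem \ref{the:nonroot} inherit it. In Theorem \ref{the:nonroot} it has to include $i=1$. That is how it is applied in Section 4 of \citet{Pena2020}, and the second example below shows that the formula is false otherwise.

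Every ratio in the theorems lies in $(0,1]$, which gives the following.

\begin{corollary}\label{cor:sign}
Under the assumptions of either theorem, $\sigma_{XY \cdot Z}$ and $\sigma_{XY}$ have the same sign, and $|\sigma_{XY \cdot Z}| \leq |\sigma_{XY}|$.
\end{corollary}

\subsection{Examples}

In both examples, all the coefficients and error variances equal 1. First, take $X \ra R \ra Y$ together with $U \ra R \ra D$, and let $S=\{U,D\}$. Conditioning isolates $U$ and creates the edge $U_R \ra R$. Theorem \ref{the:root} applies with $(X_1,X_2,X_3)=(X,R,Y)$, $Z^2=\{U_R\}$ and $Z_2=\{D\}$, and it gives
\[
\sigma_{XY \cdot Z} = \sigma_{XY} \frac{\sigma^2_{R \cdot U_R D}}{\sigma^2_{R \cdot U_R}} = 1 \cdot \frac{2/3}{2} = \frac{1}{3}.
\]
Both steps of our proof can be seen here. Conditioning on $U_R$ has no effect, because $U_R$ is uncorrelated with $X$. Conditioning next on $D$ yields a variance ratio, because $X$, $Y$ and $D$ communicate only through $R$, and only $X$ reaches $R$ by an arrowhead.

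Second, take $X \ra R \ra Y$ together with $R \ra D$ and $R \lra D$, where the error covariance is $1/2$, and let $S=\{D\}$. This is a diagram that \citet[Section 4]{Pena2020} describes as outside the scope of both theorems. Let $(X_1,X_2)=(R,Y)$ and $Z^1=\{D\}$. All the assumptions of Theorem \ref{the:nonroot} hold, except (A2) for $i=1$. The formula would give $\sigma_{XY \cdot D} = \sigma_{XY} = 1$, whereas
\[
\sigma_{XY \cdot D} = \sigma_{XY} - \frac{\sigma_{XD}\,\sigma_{YD}}{\sigma^2_D} = 1 - \frac{1 \cdot 5/2}{4} = \frac{3}{8}.
\]

\section{Simpson's Paradox}\label{sec:simpson}

In a linear model, Simpson's paradox occurs when $\sigma_{XY}$ and $\sigma_{XY \cdot S}$ have opposite signs. Corollary \ref{cor:sign} excludes such a reversal in the conditioned diagram. It also excludes it in the original diagram whenever the conditioning operation preserves the sign of $\sigma_{XY}$, for instance when the nodes of $S$ have no children.

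This proviso is needed. Let $S=\epsilon_S$, $X = S + \epsilon_X$ and $Y = X - 3S + \epsilon_Y$, with independent errors of variance 1. Then, $\sigma_{XY}=-1$ and $\sigma_{XY \cdot S}=1$. Yet Theorem \ref{the:root} applies to the conditioned diagram $S_X \ra X \ra Y \la S_Y$, in which the covariance of $X$ and $Y$ is positive.

\section{Discussion}\label{sec:discussion}

We have derived both theorems from two statements of vanishing partial covariance, namely the two parts of Lemma \ref{lem:zero} in the appendix. The proof never uses that the nodes $X_i$ are adjacent to one another. The formulas therefore hold for any nodes that satisfy (A1)--(A4) and property (P) in the appendix. This covers diagrams where the paths in $\Pi$ share several subpaths, an extension that \citet[Section 2.2]{Pena2020} indicates without a detailed proof. We have not addressed the two open questions in that work, which concern nodes that are the root of only some paths in $\Pi$, and diagrams that violate (A2).

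\section*{Appendix: Proofs}

By Equation \ref{eq:open}, every $\emptyset$-open path is $Z$-open. So, if $\Pi$ is empty, then both sides of both formulas vanish by Equation \ref{eq:markov}. Assume from now on that $\Pi$ is not empty. For $\pi \in \Pi$, let $\pi_{A:B}$ be its part from $A$ to $B$. The shared subpath matters only through the following property, which can be read off each of its five forms.
\begin{itemize}
\item[(P)] Each $X_i$ lies on every path in $\Pi$. Only $X_1$ can be the root, and no path in $\Pi$ has an arrowhead at the root. If $X_i$ is not the root, then there is an endpoint, $X$ or $Y$, starting from which every path in $\Pi$ passes $X_1, \ldots, X_{i-1}$ in some order and later enters $X_i$ by an arrowhead.
\end{itemize}
In the lemmas, we fix $i$ and write $R = X_i$. If $R$ is not the root, we assume by symmetry that the endpoint in (P) is $X$.

Call a route \emph{passable} if its colliders are in $An(Z)$. The paths in $\Pi$, the paths $\varrho_W$, and all $T$-open routes with $T \subseteq Z$ are passable. Joining two passable routes end to end gives a passable route if the junction is in $An(Z)$ or is not a collider. An \emph{approach} from a node $A \neq R$ is a passable route from $A$ to $R$ that visits $R$ only at its end. It is a \emph{head approach} or a \emph{tail approach} according to the mark of its last edge at $R$. We will also use the following fact, obtained by following the route for as long as its edges point forward.
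\begin{itemize}
\item[(F)] If a route enters a node by an arrowhead or leaves it by a tail, then that node is an ancestor of a collider or of the last node of the route.
\end{itemize}

\begin{lemma}\label{lem:prune}
A passable route stays passable when it is pruned, i.e. when the stretch between two visits to the same node is deleted. Hence, every passable route from $X$ to $Y$ can be pruned to a path in $\Pi$, and so it visits $R$.
\end{lemma}

\begin{proof}
Only the repeated node $A$ can become a new collider. If it does, then the edge before the first visit and the edge after the second both have an arrowhead at $A$. Following forward edges from the first visit, we must then stop at a collider of the old route, at the second visit at the latest. So, $A \in An(Z)$. The rest follows from Equation \ref{eq:open} and (P).
\end{proof}

\begin{lemma}\label{lem:both}
If $R$ is not the root, then no node of $Z$ has both a head approach and a tail approach.
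\end{lemma}

\begin{proof}
Otherwise, the two approaches join into a passable route that leaves $R$ by a tail and returns by an arrowhead, with no visit to $R$ in between. Prune it until its inner nodes are distinct. Its non-colliders are then outside $Z$, because the only possible exception is a route $R \la A \ra R$ with $A \in S'$, which does not leave $R$ by a tail. Now, traverse the route and, at each collider, go down a shortest directed path to $Z \cup \{R\}$. If this path ends in $Z$, come back along it and continue. If it ends at $R$, stop. The result is a $Z$-open route forbidden by (A2).
\end{proof}

\begin{lemma}\label{lem:gate}
Let $E \in \{X,Y\} \setminus \{R\}$. Suppose that $R$ is the root, or $E=X$, or $R \in An(Z)$. Then, every approach from $E$ has the same last edge as $\pi_{E:R}$ for some $\pi \in \Pi$. Moreover, every passable route from $E$ to a node $W \in Z_i^i$ visits $R$.
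\end{lemma}

\begin{proof}
Continue the approach from $R$ to the other endpoint along a path in $\Pi$. The result is passable, because if $R$ is the root or $E=X$, then the added part has no arrowhead at $R$ by (P) and (A1). Prune it to a path in $\Pi$. This path contains $R$, which the route visits only once. So, no deleted stretch contains $R$, and the last edge of the approach survives.

If a passable route from $E$ to $W$ avoided $R$, then appending $\varrho_W$ would give an approach from $E$. By (A3), its last edge would lie on no path in $\Pi$, contrary to the first claim.
\end{proof}

\begin{lemma}\label{lem:zero}
Let $W \in Z_i^i$.
\begin{itemize}
\item[(a)] If $R$ is the root or $W \in Z_i$, then $\sigma_{XY \cdot TR} = \sigma_{XW \cdot TR} = \sigma_{YW \cdot TR} = 0$ for every $T \subseteq Z \setminus \{W\}$.
\item[(b)] If $R$ is not the root and $W \in Z^i$, then $\sigma_{XW \cdot T}=0$ for $T = Z_{1:i-1}^{1:i-1}$.
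\end{itemize}
\end{lemma}

\begin{proof}
(a) If $W \in Z_i$, then $R \in An(Z)$, by (F) applied to $\varrho_W$ reversed. So, whether or not $R$ is the root, Lemma \ref{lem:gate} applies to each endpoint other than $R$. Together with Lemma \ref{lem:prune}, it shows that every passable route between two of $X$, $Y$ and $W$ visits $R$. Moreover, at most one of these three nodes has a head approach. Indeed, if $R$ is the root, then $X$ and $Y$ have none by Lemma \ref{lem:gate}. Otherwise, $Y$ has none by Lemma \ref{lem:gate} and (A1), and $W$ has none by Lemma \ref{lem:both}.

Now, take two of the three nodes. If one of them is $R$, there is nothing to prove. If not, suppose that a $(T \cup \{R\})$-open route joins them. It visits $R$, since a route of this kind that avoids $R$ is passable. Each visit is a collider. So, the parts before the first visit and after the last give head approaches from both nodes, which is impossible. The claim follows from Equation \ref{eq:markov}.

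(b) By Lemma \ref{lem:gate} and (P), every approach from $X$ is a head approach. Suppose that there is a $T$-open route from $X$ to $W$. It visits $R$ by Lemma \ref{lem:gate}, and it first enters $R$ by an arrowhead. By (F), there is a directed path from $R$ to some $D \in T \cup \{W\}$. Reversed, this path is a tail approach from $D$. So, $D$ has no head approach by Lemma \ref{lem:both}. In particular, $D \neq W$, and thus $D \in Z_k^k$ for some $k<i$.

Take any $\pi \in \Pi$. By (P), $X_k$ comes before $R$ in $\pi$, and by (A3), $\varrho_D$ avoids $R$. The path $\pi_{X_k:R}$ has an arrowhead at $X_k$, since otherwise $\varrho_D$ followed by $\pi_{X_k:R}$ would be a head approach from $D$. So, by (A1), the possibly trivial path $\pi_{X:X_k}$ has no arrowhead at $X_k$. Then $\pi_{X:X_k}$, followed by $\varrho_D$ reversed and by the tail approach from $D$, is a tail approach from $X$. This is a contradiction, and the claim follows from Equation \ref{eq:markov}.
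\end{proof}

\begin{proof}[Proof of Theorems \ref{the:root} and \ref{the:nonroot}]
Consider adding a set $B \subseteq Z$ to a conditioning set $T \subseteq Z$. If $\sigma_{XW \cdot T}=0$ for all $W \in B$, then $r_{TB}(X) = r_T(X)$, and so
\begin{equation}\label{eq:same}
\sigma_{XY \cdot TB} = \sigma_{XY \cdot T}.
\end{equation}
The same holds with the roles of $X$ and $Y$ exchanged.

Suppose instead that $\sigma_{XY \cdot TR} = \sigma_{XW \cdot TR} = \sigma_{YW \cdot TR} = 0$ for all $W \in B$. We claim that
\begin{equation}\label{eq:ratio}
\sigma_{XY \cdot TB} = \sigma_{XY \cdot T} \frac{\sigma^2_{R \cdot TB}}{\sigma^2_{R \cdot T}}.
\end{equation}
This is trivial if $B$ is empty. Otherwise, regress $X$ and $Y$ on $T \cup \{R\}$. Let $a$ and $b$ be the coefficients of $R$, and let $X'$ and $Y'$ be the residuals. These residuals are uncorrelated with each other and with $T \cup \{R\} \cup B$. So, both for $U=T$ and for $U = T \cup B$,
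\[
r_U(X) = a\, r_U(R) + X', \quad r_U(Y) = b\, r_U(R) + Y', \quad \sigma_{XY \cdot U} = ab\, \sigma^2_{R \cdot U},
\]
which proves Equation \ref{eq:ratio}.

Now, start from the empty conditioning set and take $i=1, \ldots, N$ in turn. If $X_i$ is the root, so that $i=1$, add $Z_1^1$. By Lemma \ref{lem:zero}(a) and Equation \ref{eq:ratio}, this multiplies the covariance by $\sigma^2_{X_1 \cdot Z_1^1} / \sigma^2_{X_1}$. If $X_i$ is not the root, first add $Z^i$, which changes nothing by Lemma \ref{lem:zero}(b) and Equation \ref{eq:same}. Then add $Z_i$, which by Lemma \ref{lem:zero}(a) and Equation \ref{eq:ratio} multiplies the partial covariance by $\sigma^2_{X_i \cdot Z_{1:i}^{1:i}} / \sigma^2_{X_i \cdot Z_{1:i-1}^{1:i}}$. Finally, add the remaining nodes of $Z$ in the order given by (A4). They change nothing, by Equations \ref{eq:markov} and \ref{eq:same}.
\end{proof}

\end{document}
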